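# How Much Overlap Does a Learned Representation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-weighting in a learned representation is meant to correct for a shift in design even when source and target barely overlap in the input space. This requires a non-invertible representation, and it is not clear how much overlap is then needed. We determine the amount. Suppose that the outcome depends on one of $N$ candidate representations, and let $\eta_k$ be the overlap between source and target when any $k$ candidates are viewed together. For large enough $n$, the minimax error in estimating the target mean is of order $(n\bar\eta)^{-1/2}$, where $\bar\eta$ is the average of $\eta_2,\eta_4,\dots,\eta_{2K}$ and $K\asymp\log N$. The upper and lower bounds match up to universal constants for every non-increasing profile bounded by $1/4$. The rate is attained by a convex re-weighting program with a computable confidence interval. The program needs no importance weights, no knowledge of the profile and no overlap in the input space. When $s$ of $p$ variables are selected, overlap on sets of $2s$ variables is needed for identification. Overlap on sets of order $s^2\log p$ is necessary and sufficient for the dimension-free rate $n^{-1/2}$.

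## 1. Introduction

To evaluate a policy from observational data, we need observed cases that resemble the cases the policy will face. Each additional covariate makes such resemblance rarer, and in high dimensions overlap is a severe restriction (D'Amour et al., 2021). A natural response is to ask for resemblance only in the features that determine the outcome.

Johansson, Kallus, Shalit and Sontag (2018) proposed to learn these features together with the sample weights. Their bounds require an invertible representation, which preserves density ratios and therefore cannot improve overlap. They left the non-invertible case open, named variable selection as an example, and suggested that imbalance should be measured in the predictive attributes alone.

If the right representation is known, overlap in that representation is indeed enough. If it must be learned from $N$ candidates, the standard argument multiplies the error by $\sqrt{\log N}$. This factor is large: $\log N$ is about $s\log p$ for variable selection, and about the number of parameters for a discretized network. We show when it can be avoided, and by how much.

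Let $\eta_k$ be the largest $\eta$ such that the source is at least $\eta$ times the target on the joint values of any $k$ candidates. At confidence $1-\delta$, the optimal error from $n$ labeled samples is

$$
\sqrt{\frac{\log(1/\delta)}{n\,\bar\eta_K}},\qquad
\bar\eta_K=\frac{\eta_2+\eta_4+\dots+\eta_{2K}}{K},\qquad
K=\Big\lceil\frac{\log N}{\log(1/\delta)}\Big\rceil . \tag{1}
$$

Thus **the effective sample size is $n$ times the average overlap over orders up to about $\log N$.** Overlap in each candidate separately is insufficient, and overlap in the input space is unnecessary.

**Main contributions.** We prove that low-order overlap yields one bounded weight function that nearly balances all representations at once, even if source and target are mutually singular (Theorem 1). We give an estimator with an observable finite-sample error bound for arbitrary non-invertible representations (Theorem 2), and show that it attains (1) without knowing the designs (Theorem 3). Finally, we prove a matching lower bound for every profile bounded by $1/4$ (Theorem 4).

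## 2. Predicting outcomes with an unknown representation

Let $\mu$ and $\pi$ be the source and target designs, two distributions on a measurable space $\mathcal X$. A point of $\mathcal X$ may consist of a context and an intervention. We observe $x_1,\dots,x_n$ i.i.d. from $\mu$ and $x_1',\dots,x_m'$ i.i.d. from $\pi$. The two samples may depend on each other. Given both, the source outcomes $y_i\in[-1,1]$ are independent with means $g^*(x_i)$, where $g^*:\mathcal X\to[-1,1]$. The goal is to estimate

$$\theta=\pi g^*.$$

We write $\nu f=\int f\,d\nu$, and $\hat\mu,\hat\pi$ for the empirical measures. For vectors, or functions evaluated on the source sample, $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. Throughout, $0<\delta\le1/2$, $C$ denotes a universal constant, and

$$L_\delta=\log(1/\delta),\qquad \Lambda=\log(N/\delta).$$

### 2.1 Representations and hypotheses

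The candidates $\Phi_1,\dots,\Phi_N$ are arbitrary measurable maps on $\mathcal X$. Each has a nonempty class $\mathcal G_j$ of functions $h\circ\Phi_j$ with values in $[-1,1]$. We assume these classes are pointwise separable, so that suprema are measurable.

**Assumption 1.** There are an unknown index $j^*$ and a function $g^\circ\in\mathcal G_{j^*}$ with $\sup_x|g^*(x)-g^\circ(x)|\le\zeta$.

The main case is $\zeta=0$. The size of the classes $\mathcal G_j$ enters only a second-order term, through a local Rademacher complexity (Bartlett et al., 2005).

**Definition 1.** Let $\mathcal F_{jl}$ be the convex hull of $\pm(\mathcal G_j\cup\mathcal G_l)$. Let $\varepsilon_n>0$ be any number such that, for all $j,l$, all distributions $\nu$ and all $r\ge\sqrt{\varepsilon_n}$,

$$
\mathbb E\sup_{f\in\mathcal F_{jl}:\ \nu f^2\le r^2}\Big|\frac1n\sum_{i=1}^n\sigma_if(X_i)\Big|\le r\sqrt{\varepsilon_n},
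$$

where the $X_i$ are i.i.d. from $\nu$ and the $\sigma_i$ are independent uniform signs.

If each $\mathcal G_j$ lies in a linear space of dimension $d$, then $\varepsilon_n=2d/n$ is valid, by Cauchy–Schwarz in an orthonormal basis. Nonparametric classes are also covered. For convex symmetric classes with sup-norm metric entropy $O(\gamma^{-a})$ at scale $\gamma$, where $0<a<2$, Dudley's bound gives $\varepsilon_n=O(n^{-2/(2+a)})=o(n^{-1/2})$.

### 2.2 The overlap profile

**Definition 2.** The *overlap of order $k$* is the largest $\eta_k\in[0,1]$ such that

$$
\mu(E)\ge\eta_k\,\pi(E)\quad\text{for all } j_1,\dots,j_k\text{ and all }E\in\sigma(\Phi_{j_1},\dots,\Phi_{j_k}).
$$

Indices may repeat. We set $\bar\eta_k=k^{-1}\sum_{i=1}^k\eta_{2i}$.

The sequence $\eta_k$ is non-increasing, and $1/\eta_k$ bounds the importance weights computed from any $k$ representations. Strict overlap in the input space bounds all the $\eta_k$ below by one constant. We allow them to decay arbitrarily, and to vanish.

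## 3. Related work

Adjustment for a known sufficient representation is classical (Hansen, 2008; Stojanov et al., 2019). The bias caused by discarding information is studied by Johansson et al. (2019) and Clivio et al. (2024). Clivio et al. (2026) identify representations with optimal overlap in a Gaussian model. Luo et al. (2017) and Benkeser et al. (2020) obtain asymptotic variance reductions from estimated representations. Jiao et al. (2026) give rates for weighting in a learned space. Their main rate assumes a bounded density ratio in the input space and sufficiency of the fitted map. Our results are uniform over the unknown representation and need neither assumption.

The closest statistical results concern linear functionals over a union of $N$ convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2018). We take from them the idea of building one linear estimator for each pair of models. The general guarantee of Juditsky and Nemirovski is optimal up to a factor of order $\log N$ in sample size. That is the entire range between $n\eta_2/\log N$ and $n\eta_2$ that (1) resolves. For sparse linear regression, the dependence of the rate on the functional is studied by Cai and Guo (2017) and Xie and Huang (2026), and approximate balancing by Athey et al. (2018). Our passage from population weights to sample weights uses duality and localization in the manner of Hirshberg and Wager (2021).

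Theorem 1 is related to the dense model theorem (Green and Tao, 2008; Reingold et al., 2008; Gowers, 2010). The combination of a minimax theorem with random sampling of test functions comes from the latter two works. The new step is to use all orders at once and to control their total error with a random-walk identity (Kac, 1954; Spitzer, 1956) and Kingman's (1962) queueing bound.

## 4. Balance under low-order overlap

Importance weights need not exist in our setting, and each representation calls for different weights. Nevertheless, one function serves them all approximately.

**Theorem 1.** *Let $k\ge1$ and suppose that $A=\eta_1+\dots+\eta_k>0$. There is a function $w:\mathcal X\to[0,k/A]$ with $\mu w=1$ such that, for every $j$ and every bounded $\sigma(\Phi_j)$-measurable $f$,*

$$
|\pi f-\mu(wf)|\le\sqrt{2/A}\;\|f\|_{L^2(\mu)}. \tag{2}
$$

The bound depends neither on $N$ nor on the dimension of the representations. All proofs are in the Appendix.

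**Why the orders add.** A sampling argument at a single order $i$ gives imbalance $(i\eta_i)^{-1/2}$. For $\eta_i\asymp1/i$ this never tends to zero, whereas (2) does as $k$ grows. The gain comes from the following classical fact, which bounds the deviations of a sample mean summed over all sample sizes.

**Lemma 1** (Kac, Spitzer, Kingman). *Let $\xi_1,\xi_2,\dots$ be i.i.d., bounded and centered, and let $\bar\xi_i$ be the mean of the first $i$. For every $\gamma>0$,*

$$
\sum_{i\ge1}\mathbb E(\bar\xi_i-\gamma)_+\le\frac{\mathbb E\xi_1^2}{2\gamma}.
$$

**Two parts of a shift.** Applied to pairs of representations, Theorem 1 splits the importance weights of each pair into two parts. The first is a weight shared by all pairs, with second moment at most $1/\bar\eta_k$. The second is a correction specific to the pair, with second moment at most $2/(k\bar\eta_k)$. Only the corrections are affected by the search over representations, so only they pay the factor $\log N$. The two costs are comparable at $k=K$.

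## 5. Joint learning of the representation and two levels of weights

For $u\in\mathbb R^n$, define the empirical integral probability metric

$$
\mathrm{IPM}_{jl}(u)=\sup_{g\in\mathcal G_j\cup\mathcal G_l}\big|\hat\pi g-\langle u,g\rangle_n\big|.
$$

We fit a shared vector $w\in\mathbb R^n$ and corrections $v_{jl}=v_{lj}\in\mathbb R^n$ by minimizing

$$
\mathcal L(w,v)=\lambda_w\|w\|_n+\max_{j,l}\Big\{\mathrm{IPM}_{jl}(w+v_{jl})+\lambda_v\|v_{jl}\|_n\Big\}, \tag{3}
$$

where

$$
\lambda_w=\sqrt{2\log(8/\delta)/n},\qquad \lambda_v=\sqrt{2\log(8N/\delta)/n}.
$$

The objective is convex, continuous and coercive, and does not involve the outcomes. We then use the outcomes to select the representation whose estimate changes least when a second representation is also balanced:

$$
\hat\theta_{jl}=\langle w+v_{jl},y\rangle_n,\qquad
\hat\jmath\in\arg\min_j\Big(\max_l\hat\theta_{jl}-\min_l\hat\theta_{jl}\Big),\qquad
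\hat\theta=\hat\theta_{\hat\jmath\hat\jmath}. \tag{4}
$$

**Theorem 2.** *Under Assumption 1, let $(w,v)$ be any function of the covariates with $v_{jl}=v_{lj}$. With probability at least $1-3\delta/4$,*

$$
|\hat\theta-\theta|\le3\Big(1+\frac{\zeta}{\lambda_w}\Big)\mathcal L(w,v)+\zeta+\sqrt{\frac{2\log(8/\delta)}m}. \tag{5}
$$

Given $\zeta$, the right side is observable. It yields a valid confidence interval with no overlap assumption. Overlap determines how short the interval is.

**Theorem 3.** *For each $k\ge1$ with $\bar\eta_k>0$, with probability at least $1-\delta/4$,*

$$
\min_{w,v}\mathcal L(w,v)\le C\left[\sqrt{\frac{L_\delta+(\log N)/k}{n\bar\eta_k}}+\frac{\varepsilon_n+\Lambda/n}{\bar\eta_k}+\varepsilon_m+\frac\Lambda m\right]. \tag{6}
$$

The estimator does not use $k$, so the best $k$ may be substituted. Combining the two theorems gives the upper half of (1).

**Corollary 1.** *Let $K=\max\{1,\lceil\log N/L_\delta\rceil\}$. Suppose that Assumption 1 holds with $\zeta\le n^{-1/2}$, that each $\mathcal G_j$ lies in a space of dimension $d$, that $m\ge n$, and that $n\bar\eta_K\ge(d+\Lambda)^2/L_\delta$. For the minimizer of (3), with probability at least $1-\delta$, both $|\hat\theta-\theta|$ and the right side of (5) are at most*

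$$C\sqrt{L_\delta/(n\bar\eta_K)}.$$

For nonparametric classes with $\varepsilon_n=o(n^{-1/2})$, the same conclusion holds for all large $n$ whenever $\bar\eta_K>0$.

**Treatment effects.** Take points $(X,T)$ and representations $(\Phi_j(X),T)$. Let $\pi$ be the law of $(X,t)$, sampled by replacing each observed treatment with $t$. Under consistency and ignorability we may take $g^*(x,t)=\mathbb E[Y(t)\mid X=x]$, and then $\theta=\mathbb EY(t)$. Any common lower bound on the reduced propensities

$$\Pr\big(T=t\mid\Phi_{j_1}(X),\dots,\Phi_{j_k}(X)\big)$$

is a lower bound on $\eta_k$. Applying Corollary 1 to both arms bounds the error in the average treatment effect. Treatment may be a deterministic function of the full context.

**Learning a predictor.** Let $\mathcal P$ be a finite, possibly misspecified class of predictors, and let $|\ell|\le1$ be a loss. Suppose that each pseudo-outcome $\ell(f(X),Y)$, $f\in\mathcal P$, satisfies Assumption 1. Run the method with $\delta/|\mathcal P|$ in place of $\delta$, and choose the predictor with the smallest estimate. By a union bound, its excess target risk is at most twice the resulting error bound, with probability at least $1-\delta$.

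**Continuous families.** Suppose that $h\circ\Phi$ is Lipschitz, in sup norm and uniformly in $h$, in $D$ bounded parameters of $\Phi$. A grid gives $\zeta\le n^{-1/2}$ with $\log N=O(D\log n)$, where the constant depends on the Lipschitz constant and the parameter range. The results then apply to the grid.

## 6. Lower bounds and variable selection

Let $\mathcal X=\mathcal A^p$, and let the representations be the $N=\binom ps$ projections $x\mapsto x_S$ with $|S|=s$. Fix any sequence $1/4\ge\omega_1\ge\omega_2\ge\dots\ge0$. We say that $(\mu,\pi)$ *has profile $\omega$* if the marginals satisfy

$$\mu_J\ge\omega_{|J|}\,\pi_J\quad\text{for every nonempty }J\subseteq\{1,\dots,p\}.$$

This implies $\eta_i\ge\omega_{is}$. For $s=1$ it is exactly the condition $\eta_i\ge\omega_i$ on $N=p$ representations.

**Theorem 4.** *Let $p\ge8s^3$ and $\delta\le1/20$. Put*

$$
K=\Big\lceil\frac{\log N}{L_\delta}\Big\rceil,\qquad
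\bar\omega=\frac1K\sum_{i=1}^K\omega_{2si},\qquad
\tau=\frac1{60}\min\Big\{\sqrt{\frac{L_\delta}{n\bar\omega}},\ \frac1K\Big\}.
$$

*Let $\mathcal A=\{\pm1\}\times\{0,\dots,K-1\}$, and define $h_0:\mathcal A^s\to\mathbb R$ by*

$$h_0\big((b_1,z_1),\dots,(b_s,z_s)\big)=b_1\cdots b_s\,\big(1-8\max_a z_a\big).$$

*There is a pair $(\mu,\pi)$ with profile $\omega$ that has the following property. For every estimator $\tilde\theta$, there is a set $S$ of size $s$ such that, for outcomes in $\{\pm1\}$ with $g^*(x)=\tau h_0(x_S)$,*

$$\Pr\big(|\tilde\theta-\theta|\ge\tau\big)>\delta.$$

*This holds even if the estimator knows $\mu$, $\pi$, $\tau$ and $h_0$. If $\omega_{2s}=0$, there are also two outcome functions, each depending on $s$ variables, that give identical data distributions and have $\theta=1$ and $\theta=-1$.*

The only unknown in this construction is the representation. The bound therefore measures the cost of learning it.

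**Corollary 2.** *In the setting of Theorem 4, let $\mathcal H$ be a class of functions $\mathcal A^s\to[-1,1]$ that lies in a space of dimension $d$ and contains all multiples of $h_0$ bounded by $1$. Suppose that $m\ge n$ and $n\bar\omega\ge(d+\Lambda)^2/L_\delta$. Consider all designs with profile $\omega$ and all outcome functions $h(x_S)$ with $h\in\mathcal H$ and $|S|=s$. The smallest error achievable uniformly with probability $1-\delta$ is, up to universal constants,*

$$\sqrt{L_\delta/(n\bar\omega)}.$$

Indeed, $\bar\eta_K\ge\bar\omega$, so Corollary 1 gives the upper bound. Since $KL_\delta\le\Lambda$, the minimum defining $\tau$ is its first term, which gives the lower bound. The class $\mathcal H$ may be one-dimensional or contain every function bounded by $1$.

For $s=1$, $\delta=1/20$ and $n$ as above, the rates are as follows.

| Overlap of order $i$ | Minimax error |
|---|---|
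| $\asymp i^{-a}$, $0\le a<1$ | $\sqrt{(\log N)^a/n}$ |
| $\asymp 1/i$ | $\sqrt{\log N/(n\log\log N)}$ |
| $\asymp i^{-a}$, $a>1$ | $\sqrt{\log N/n}$ |
| $1/4$ up to order $k\ge2$, then $0$ | $\sqrt{(1+(\log N)/k)/n}$ |

**How many variables must overlap.** Let $\omega_i=1/4$ for $i\le r$ and $\omega_i=0$ afterwards. If $r<2s$, the target mean need not be identified. If $r\ge2s$, then because $\log N\asymp s\log p$, Corollary 2 gives the rate

$$
\sqrt{\frac1n\Big(1+\frac{s^2\log p}{r}\Big)}.
$$

Variable selection therefore costs only a constant factor exactly when $r\gtrsim s^2\log p$.

This condition is far weaker than overlap in the input space. Suppose that the coordinates are independent under both designs, and that $\mu_{\{c\}}\ge(1-\beta)\pi_{\{c\}}$ for each $c$, with $\beta=1/(s^2\log p)$. Then $\eta_i\ge(1-\beta)^{is}$, so $\bar\eta_K$ is bounded below and the error is $O(n^{-1/2})$. The overlap in the input space can be as small as $(1-\beta)^p\le e^{-p/(s^2\log p)}$.

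## 7. Discussion

Invertibility and input-space overlap can both be removed from the theory of weighted representations. The average overlap $\bar\eta_K$ takes their place. The result also qualifies the intuition that only predictive attributes matter for balance. When those attributes are unknown, the attainable error depends on how the other attributes overlap. An optimal procedure balances all candidates approximately with shared weights, and then makes small corrections for individual pairs.

Several questions remain. Our lower bound is a worst case over designs with a given profile, and a particular design can be easier. The bounds are shown to match only when $n\bar\eta_K\ge(d+\Lambda)^2/L_\delta$, although Theorems 2–4 hold for every $n$. We have not treated profiles defined by moments of the density ratio. Finally, program (3) has of order $N^2$ blocks, so it does not settle what can be achieved in time polynomial in $\log N$.

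# Appendix

## A. Proofs

### A.1 Standard tools

Besides the inequalities of Hoeffding and Bernstein, symmetrization and contraction, we use three results.

**Minimax theorem** (Fan, 1953). Let $U$ be compact and convex and let $V$ be convex. If $H:U\times V\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then $\min_U\sup_VH=\sup_V\min_UH$.

**Concentration of suprema** (Bousquet, 2002). For a separable class of functions bounded by $M$ with variances at most $\sigma^2$, let $Z=\sup_f|(\hat\nu-\nu)f|$ for an i.i.d. sample of size $n$. With probability at least $1-e^{-t}$,

$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{t/n}+Mt/n\big).$$

**Le Cam's inequalities** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test between $P$ and $Q$ sum to at least $\int\min(dP,dQ)$. This integral is at least $\frac12\big(\int\sqrt{dP\,dQ}\big)^2$.

### A.2 Simultaneous balance

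**Proof of Lemma 1.** We include the classical argument. Let $D_i=\xi_i-\gamma$, $S_i=D_1+\dots+D_i$, $M_0=0$ and $M_i=\max(0,S_1,\dots,S_i)$.

On $\{S_i\le0\}$ we have $M_i=M_{i-1}$. On $\{S_i>0\}$ we have $M_i=D_1+M'_{i-1}$, where $M'_{i-1}$ is the same maximum formed from $D_2,\dots,D_i$. A cyclic shift shows that $(M'_{i-1},S_i)$ has the law of $(M_{i-1},S_i)$. Hence

$$
\mathbb EM_i-\mathbb EM_{i-1}=\mathbb E\big[D_1\mathbf 1\{S_i>0\}\big]=\frac{\mathbb E(S_i)_+}{i}=\mathbb E(\bar\xi_i-\gamma)_+ .
$$

The sum in the lemma therefore equals $\mathbb EM$, where $M=\sup_iM_i$. By Hoeffding's inequality, $\mathbb EM^2\le\sum_i\mathbb E(S_i)_+^2<\infty$.

Let $D$ be an independent copy of $D_1$. Then $M$ has the law of $(M+D)_+$. Comparing means gives $\mathbb E(M+D)_-=\gamma$. Comparing second moments gives

$$
\mathbb EM^2=\mathbb E(M+D)^2-\mathbb E(M+D)_-^2\le\mathbb EM^2-2\gamma\,\mathbb EM+(\mathbb E\xi_1^2+\gamma^2)-\gamma^2 .
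$$

Rearranging proves the claim. ∎

**Proof of Theorem 1.** Let $W=\{w:0\le w\le k/A,\ \mu w=1\}$. This set is convex and weakly compact in $L^2(\mu)$. It contains the constant $1$ because $A\le k$.

Let $\mathcal B$ be the set of bounded functions $f$ with $\mu f^2\le1$ that are $\sigma(\Phi_j)$-measurable for some $j$. It is symmetric. By homogeneity and the minimax theorem, it suffices to find, for each $\bar f$ in the convex hull of $\mathcal B$, some $w\in W$ with

$$\pi\bar f-\mu(w\bar f)\le\sqrt{2/A}.$$

Write $\bar f=\mathbb EF$, where $(F,I)$ is a finitely supported random pair such that $F\in\mathcal B$ is $\sigma(\Phi_I)$-measurable. Draw i.i.d. copies $(F_1,I_1),\dots,(F_k,I_k)$, and put $\bar F_i=(F_1+\dots+F_i)/i$. Below, $\mathbb E$ refers to these draws.

Let $a_i$ be the density of $\eta_i\pi$ with respect to $\mu$ on $\sigma(\Phi_{I_1},\dots,\Phi_{I_i})$. By Definition 2 it exists and satisfies

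$$0\le a_i\le1,\qquad\mu a_i=\eta_i,\qquad\mu(a_i\bar F_i)=\eta_i\,\pi\bar F_i .$$

Set $w=A^{-1}\sum_{i\le k}\mathbb Ea_i$, which lies in $W$. For any $\gamma>0$,

$$
\begin{aligned}
A\big(\pi\bar f-\mu(w\bar f)\big)&=\sum_{i\le k}\mathbb E\,\mu\big[a_i(\bar F_i-\bar f)\big]\\
&\le\gamma A+\int\sum_{i\le k}\mathbb E\big(\bar F_i(x)-\bar f(x)-\gamma\big)_+\,d\mu(x).
\end{aligned}
$$

Here we used $au\le a\gamma+(u-\gamma)_+$ for $a\in[0,1]$.

For fixed $x$, the variables $F_i(x)-\bar f(x)$ are i.i.d., bounded and centered, with variance at most $\mathbb EF(x)^2$. By Lemma 1, the integral is at most $\mathbb E\,\mu F^2/(2\gamma)\le1/(2\gamma)$. Taking $\gamma=(2A)^{-1/2}$ bounds the right side by $\sqrt{2A}$, as required. ∎

### A.3 Learning bounds

**Proof of Theorem 2.** Apply Hoeffding's inequality to the outcomes given the covariates, and separately to the target sample. Each of the following three events has probability at least $1-\delta/4$:

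$$
\begin{gathered}
|\langle w,y-g^*\rangle_n|\le\lambda_w\|w\|_n,\\
|\langle v_{j^*l},y-g^*\rangle_n|\le\lambda_v\|v_{j^*l}\|_n\quad\text{for all }l,\\
|\hat\pi g^*-\theta|\le\sqrt{2\log(8/\delta)/m}.
\end{gathered}
$$

Work on their intersection. Let $\Delta$ be the maximum in (3), let $\kappa=1+\zeta/\lambda_w$, and put

$$\theta^\circ=\hat\pi g^\circ+\langle w,y-g^\circ\rangle_n.$$

For every $l$,

$$
\hat\theta_{j^*l}-\theta^\circ=\big(\langle w+v_{j^*l},g^\circ\rangle_n-\hat\pi g^\circ\big)+\langle v_{j^*l},y-g^\circ\rangle_n .
$$

Since $g^\circ\in\mathcal G_{j^*}$ and $\lambda_v\ge\lambda_w$, it follows that

$$
|\hat\theta_{j^*l}-\theta^\circ|\le\mathrm{IPM}_{j^*l}(w+v_{j^*l})+(\lambda_v+\zeta)\|v_{j^*l}\|_n\le\kappa\Delta .
$$

Row $j^*$ of the symmetric matrix $(\hat\theta_{jl})$ thus has range at most $2\kappa\Delta$. By (4), so does row $\hat\jmath$. Hence

$$
|\hat\theta-\theta^\circ|\le|\hat\theta_{\hat\jmath\hat\jmath}-\hat\theta_{\hat\jmath j^*}|+|\hat\theta_{j^*\hat\jmath}-\theta^\circ|\le3\kappa\Delta .
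$$

Finally, $|\theta^\circ-\hat\pi g^*|\le\zeta+\kappa\lambda_w\|w\|_n$. Adding the bounds gives (5). ∎

The proof of Theorem 3 uses a standard localization estimate.

**Lemma 2.** *Let $\psi(x,\cdot)$ be $M$-Lipschitz on $[-1,1]$ with $\psi(x,0)=0$. Fix $j,l$, a distribution $\nu$, $t>0$ and $r^2\ge\varepsilon_n+t/n$. For a sample of size $n$ from $\nu$, with probability at least $1-e^{-t}$,*

$$
\sup_{f\in\mathcal F_{jl}:\ \nu f^2\le r^2}\big|(\hat\nu-\nu)\psi(\cdot,f(\cdot))\big|\le C_1Mr\sqrt{\varepsilon_n+t/n},
$$

*where $C_1\ge1$ is universal.*

*Proof.* By symmetrization, contraction and Definition 1, the expected supremum is at most $4Mr\sqrt{\varepsilon_n}$. The functions are bounded by $M$ and have variance at most $M^2r^2$. Apply the concentration inequality of Section A.1 and use $t/n\le r\sqrt{t/n}$. ∎

**Proof of Theorem 3.** Write $\bar\eta=\bar\eta_k$, and note that $\eta_2\ge\bar\eta$.

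*Step 1: population weights.* Apply Theorem 1 to the family of pairs $(\Phi_j,\Phi_l)$, whose overlap of order $i$ is $\eta_{2i}$. Here $A=k\bar\eta$. We obtain $w$ with $0\le w\le1/\bar\eta$ and $\mu w=1$, so that $\mu w^2\le1/\bar\eta$.

Let $w_{jl}\in[0,1/\bar\eta]$ be the density of $\pi$ with respect to $\mu$ on $\sigma(\Phi_j,\Phi_l)$. Define

$$\rho_{jl}=w_{jl}-\mathbb E_\mu[w\mid\Phi_j,\Phi_l],\qquad u_{jl}=w+\rho_{jl}.$$

Then $|\rho_{jl}|\le1/\bar\eta$ and $|u_{jl}|\le2/\bar\eta$, and

$$\mu(u_{jl}f)=\pi f\quad\text{for all }f\in\mathcal F_{jl}. \tag{7}$$

Moreover, $\mu\rho_{jl}^2=\pi\rho_{jl}-\mu(w\rho_{jl})$. Inequality (2) with $f=\rho_{jl}$ therefore gives $\mu\rho_{jl}^2\le2/(k\bar\eta)$.

*Step 2: concentration.* Put

$$
t=\log(20N^2/\delta),\qquad r^2=16C_1^2(\varepsilon_n+t/n),\qquad r_\pi^2=r^2/\bar\eta+\varepsilon_m+t/m .
$$

Consider the following statements for all pairs $j,l$, with suprema over $f\in\mathcal F_{jl}$:

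$$
\|w\|_n^2\le\frac2{\bar\eta}+\frac{Ct}{n\bar\eta^2},\qquad
\|\rho_{jl}\|_n^2\le\frac4{k\bar\eta}+\frac{Ct}{n\bar\eta^2}, \tag{8}
$$

$$
\sup_{\mu f^2\le r^2}|(\hat\mu-\mu)f^2|\le r^2/2, \tag{9}
$$

$$
\sup_{\mu f^2\le r^2}|(\hat\mu-\mu)(u_{jl}f)|\le r^2/\bar\eta,\qquad
\sup_{\pi f^2\le r_\pi^2}|(\hat\pi-\pi)f|\le C_1r_\pi^2 . \tag{10}
$$

Each fails with probability at most $e^{-t}$, by Bernstein's inequality for (8) and by Lemma 2 for (9) and (10). There are at most $5N^2$ statements, so all hold with probability at least $1-\delta/4$. We work on this event.

If $f\in\mathcal F_{jl}$ has $\mu f^2>r^2$, apply (9) to $rf/\|f\|_{L^2(\mu)}\in\mathcal F_{jl}$. This gives $\|f\|_n^2>r^2/2\ge8t/n\ge4\lambda_v^2$. Consequently,

$$
\|f\|_n\le2\lambda_v\quad\Longrightarrow\quad\mu f^2\le r^2\ \text{ and }\ \pi f^2\le r^2/\eta_2\le r_\pi^2 . \tag{11}
$$

*Step 3: correcting the sample imbalance.* Fix a pair and let $D(f)=\hat\pi f-\langle u_{jl},f\rangle_n$. For $v'\in\mathbb R^n$,

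$$\mathrm{IPM}_{jl}(u_{jl}+v')=\sup_{f\in\mathcal F_{jl}}\{D(f)-\langle v',f\rangle_n\}.$$

Apply the minimax theorem on the closure of $\{(f(x_1),\dots,f(x_n),\hat\pi f):f\in\mathcal F_{jl}\}$, a compact convex subset of $\mathbb R^{n+1}$. The infimum of $\lambda_v\|v'\|_n-\langle v',f\rangle_n$ over $v'$ is $0$ if $\|f\|_n\le\lambda_v$ and $-\infty$ otherwise. Hence

$$
\inf_{v'}\big\{\mathrm{IPM}_{jl}(u_{jl}+v')+\lambda_v\|v'\|_n\big\}\le\sup_{f\in\mathcal F_{jl}:\ \|f\|_n\le2\lambda_v}D(f),
$$

where the factor $2$ accounts for taking the closure. By (7),

$$D(f)=(\hat\pi-\pi)f-(\hat\mu-\mu)(u_{jl}f).$$

By (10) and (11), the last supremum is at most $Cr_\pi^2$.

*Step 4: conclusion.* In (3), take the shared vector $(w(x_i))_i$. For each unordered pair, take $v_{jl}=(\rho_{jl}(x_i))_i+v'$, with $v'$ approaching the infimum in Step 3. Using (8), $\lambda_w^2\le CL_\delta/n$, $\lambda_v^2\le C\Lambda/n$ and $t\le C\Lambda$, we get

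$$
\begin{aligned}
\min\mathcal L&\le\lambda_w\|w\|_n+\lambda_v\max_{j,l}\|\rho_{jl}\|_n+Cr_\pi^2\\
&\le C\left[\sqrt{\frac{L_\delta}{n\bar\eta}}+\sqrt{\frac{\Lambda}{kn\bar\eta}}+\frac{\varepsilon_n+\Lambda/n}{\bar\eta}+\varepsilon_m+\frac\Lambda m\right].
\end{aligned}
$$

Since $\Lambda/k\le L_\delta+(\log N)/k$, this is (6). ∎

### A.4 The lower bound

**Proof of Theorem 4.** We build the source from one component for each order of overlap, and then use the standard second-moment method for mixtures. Put $e_i=\omega_{2si}$ for $1\le i\le K$.

*Step 1: the designs.* Take $2s$ disjoint blocks of $B=\lfloor p/(2s)\rfloor$ coordinates, and hold any remaining coordinates constant. Coordinate $c$ in block $a$ has value $(b_a,z_c)$, so the sign is shared within a block. Let

$$\chi_1=b_1\cdots b_s,\qquad\chi_2=b_{s+1}\cdots b_{2s}.$$

Define the following distributions.

- Under $\pi$, all $z_c=0$ and $b$ is uniform on $\{\chi_1=1,\ \chi_2=-1\}$.
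- Under $\mu_0$, all $z_c=0$ and $b$ is uniform on $\{\chi_1=\chi_2\}$.
- Under $\mu_i$, for $1\le i<K$, the signs are as under $\pi$. Independently, the $z_c$ are i.i.d., equal to $0$ with probability $q_i^{1/s}$ and to $i$ otherwise, where $q_i=1-1/(8i)$.
- Finally, $\mu_K=\pi$.

Set $\mu=\sum_{i=0}^K\alpha_i\mu_i$, with

$$
\alpha_0=1-2e_1\ge\tfrac12,\qquad\alpha_i=2(e_i-e_{i+1})\quad(1\le i<K),\qquad\alpha_K=2e_K .
$$

*Step 2: the profile.* If $|J|<2s$, then $J$ misses a block. The signs visible in $J$ are uniform under $\mu_0$. Under $\pi$ they satisfy at most one parity constraint, so their density with respect to the uniform law is at most $2$. Thus $\mu_J\ge\pi_J/4\ge\omega_{|J|}\pi_J$.

If $|J|\ge2s$, let $a=\min\{K,\lfloor|J|/(2s)\rfloor\}$. For $a\le i<K$ we have $|J|\le4si$, and so

$$\mu_i(z_J=0)\ge q_i^{4i}\ge\tfrac12.$$

Hence $(\mu_i)_J\ge\pi_J/2$ for all $a\le i\le K$. Summing gives

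$$\mu_J\ge\tfrac12\sum_{i=a}^K\alpha_i\,\pi_J=e_a\pi_J\ge\omega_{|J|}\pi_J.$$

So $(\mu,\pi)$ has profile $\omega$.

If $\omega_{2s}=0$, then $\mu=\mu_0$. The functions $\chi_1$ and $\chi_2$ can each be read from $s$ coordinates. They agree under $\mu$ and have target means $1$ and $-1$. This proves the last assertion of the theorem.

*Step 3: the outcomes.* Let $\mathcal S_1$ consist of the sets with one coordinate from each of the first $s$ blocks. Define $\mathcal S_2$ likewise from the last $s$ blocks. For $S\in\mathcal S_j$,

$$g_S(x):=\tau h_0(x_S)=\tau\chi_j\big(1-8\max_{c\in S}z_c\big),\qquad|g_S|\le8K\tau<1 .$$

The target mean is $\tau$ for $j=1$ and $-\tau$ for $j=2$. Under $\mu_0$, all the $g_S$ coincide.

Under $\mu_i$ with $1\le i<K$, the sign $\chi_j$ is constant and $g_S=\tau\chi_j(1-8i\,\mathbf 1\{z_S\ne0\})$ has mean zero. For $S,S'\in\mathcal S_j$ with $|S\cap S'|=o$,

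$$
\mu_i(g_Sg_{S'})=\tau^2(8i)^2q_i^2\big(q_i^{-o/s}-1\big)\le\tau^2(8i)^2q_i^2\,\frac os\,\big(q_i^{-1}-1\big)\le8i\,\tau^2\,\frac os .
$$

The first inequality uses convexity of $u\mapsto q_i^{-u}$. Summation by parts gives $\sum_{i=1}^{K-1}i\alpha_i\le2\sum_{i=1}^{K}e_i=2K\bar\omega$. Therefore

$$
0\le\sum_{i=1}^{K-1}\alpha_i\,\mu_i(g_Sg_{S'})\le16\,\tau^2K\bar\omega\,\frac os . \tag{12}
$$

*Step 4: the second moment.* Draw the target sample independently of the source sample, so that it carries no information about $S$. Reveal the mixture component of each source observation, which can only help the estimator.

Let $P_j$ be the law of the source data when $S$ is uniform on $\mathcal S_j$. Let $R_j$ be the same law with the outcomes from components $1,\dots,K-1$ replaced by independent uniform signs. Then

$$
Z_j:=\frac{dP_j}{dR_j}=\mathbb E_{S}\prod\big(1+y\,g_S(x)\big),
$$

where the product is over the observations $(x,y)$ from those components. We claim that $\operatorname{Var}_{R_j}Z_j\le1/32$.

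For $K=1$ we have $Z_j=1$. For $K\ge2$ we have $KL_\delta\le2\log N\le2s\log p$, and also $n\tau^2\bar\omega\le L_\delta/3600$. Thus $n$ times the right side of (12) is at most $(o/100)\log p$. For independent uniform $S,S'\in\mathcal S_j$, the intersection size $o$ is binomial with parameters $s$ and $1/B$. Hence

$$
\mathbb E_{R_j}Z_j^2=\mathbb E_{S,S'}\Big(1+\sum_{i=1}^{K-1}\alpha_i\mu_i(g_Sg_{S'})\Big)^n\le\mathbb E\,p^{o/100}\le\exp\Big(\frac sB\big(p^{1/100}-1\big)\Big).
$$

Since $p\ge8s^3$, we have $s/B\le4s^2/p\le p^{-1/3}$. By concavity, $p^{1/100}-1\le0.03\,(p^{1/3}-1)$. So $\mathbb E_{R_j}Z_j^2\le e^{0.03}<1+1/32$, which proves the claim.

*Step 5: testing.* Let $\mathcal D$ denote all the data except the outcomes from component $K$. It has the same law under $R_1$ and $R_2$. It determines $Z_1$, $Z_2$ and the number $n_K$ of observations from component $K$. By the inequalities of Chebyshev and Markov, the event

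$$Z_1\ge\tfrac12,\qquad Z_2\ge\tfrac12,\qquad n_K\le8ne_K$$

has probability at least $1-\frac18-\frac18-\frac14=\frac12$ under this common law.

Given $\mathcal D$, the remaining outcomes are $n_K$ independent signs, with mean $\tau$ under $P_1$ and $-\tau$ under $P_2$. The Hellinger affinity for one such sign is $\sqrt{1-\tau^2}$. Applying Le Cam's inequality conditionally on $\mathcal D$ gives

$$
\int\min(dP_1,dP_2)\ge\mathbb E_{R_1}\Big[\min(Z_1,Z_2)\cdot\tfrac12(1-\tau^2)^{n_K}\Big]\ge\tfrac18e^{-16n\tau^2e_K}\ge\tfrac18\,\delta^{1/225}.
$$

We used $1-\tau^2\ge e^{-2\tau^2}$ and $e_K\le\bar\omega$.

The test that selects $P_1$ when $\tilde\theta>0$ therefore errs, under one of the two mixtures, with probability at least $\delta^{1/225}/16$. This exceeds $\delta$ for $\delta\le1/20$. The same holds for some fixed $S$ in that mixture, and an error of the test implies $|\tilde\theta-\theta|\ge\tau$. ∎
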